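# Local Minimizers of the Sparsity Penalty on Projection Matrices Can Nearly Maximize It

Claude

*Autonomous unpublished manuscript*

## Abstract

The entrywise $\ell_1$ norm is used in community detection to make a rank-$K$ projection matrix sparse. Its global minimizers are diagonal, and this paper asks how dense a local minimizer can be. We show that every local minimizer has at most $K(K+1)/2$ nonzero rows, whatever the matrix size $n$. The same bound holds for the $\ell_1$-regularized approximation of an affinity matrix $A$ once the regularization parameter exceeds $2\max_{i\ne j}|A_{ij}|$. Asymptotically, local optimality guarantees no further sparsity. For an infinite sequence of ranks, we construct strict local minimizers of size $n=(\frac12-o(1))K^2$ with no zero row, in which almost all entries have the same nonzero absolute value. Their $\ell_1$ norm is $1-o(1)$ times the global *maximum*. Consequently, the worst local minimum over all $n$ has order $K^{5/2}$, whereas the global minimum is $K$.

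## 1. Introduction

Spectral methods for community detection replace an affinity matrix $A\in\mathbb R^{n\times n}$ by the nearest element of $\mathcal P_K$, the set of real $n\times n$ orthogonal projection matrices of rank $K$. The projection matrix of an ideal clustering is block diagonal, so it is reasonable to reward sparsity. This leads to the problem

$$
\min_{X\in\mathcal P_K}F(X)=\|A-X\|_{\rm F}^2+\lambda\|X\|_1,\qquad \|X\|_1=\sum_{i,j}|X_{ij}|. \tag{1}
$$

Zhai, Xu, Wu and Li [1] study (1) with the absolute value smoothed by the Huber function. They motivate the penalty by pictures of the $\ell_1$ norm on a circle and a sphere, which represent the case $K=1$. They expect its minimization over $\mathcal P_K$ to produce sparse matrices in higher rank too.

For global minimizers this is immediate. Since $\|X\|_1=K+\sum_{i\ne j}|X_{ij}|$, they are exactly the diagonal projections. The algorithms used for (1) are local, however. We therefore ask:

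*How dense can a local minimizer of $\|X\|_1$ on $\mathcal P_K$ be?*

The possible range is

$$
K\le\|X\|_1\le n\|X\|_{\rm F}=n\sqrt K, \tag{2}
$$

and the upper end is approached only when almost all entries have nearly the same absolute value. We call $X$ a *sharp local minimizer* if there are $\kappa,\rho>0$ such that

$$
\|Y\|_1\ge\|X\|_1+\kappa\|Y-X\|_{\rm F}\qquad\text{for all }Y\in\mathcal P_K\text{ with }\|Y-X\|_{\rm F}\le\rho. \tag{3}
$$

We make three contributions. First, we prove that a local minimizer has at most $K(K+1)/2$ nonzero rows, so its value is at most $(\frac12+o(1))K^{5/2}$. If $\min\{K,n-K\}\le2$, it is a global minimizer. Second, for infinitely many $K$, we construct a sharp local minimizer that asymptotically attains both of these bounds and the upper bound in (2). This is our main result. Third, we transfer the row bound to (1) when $\lambda>2\max_{i\neq j}|A_{ij}|$, and show that the dense examples remain local minimizers of (1) for every $A$ when $\lambda$ is large enough.

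### 1.1 Related works

The penalty $\|X\|_1$ also underlies sparse spectral clustering [2]. For smooth entrywise penalties on $\mathcal P_K$, Liang and Zhai [3] derive second-order conditions and describe the landscape under sufficiently small regularization. We treat the opposite regime, in which the penalty dominates.

Most related work on entrywise norms concerns maximization. Cahill and Casazza [4] call $\|X\|_1-K$ the total coherence and show that equiangular Parseval frames maximize it when they exist. On the orthogonal group, local maximizers of the $\ell_1$ norm are studied in [5], and Jin [6] shows that all local maximizers of the $\ell_4$ norm are signed permutations. Local minimizers of the $\ell_1$ norm on the unitary and orthogonal groups are raised as a question in [7] and [8]. The latter uses concavity along plane rotations to show that they must have zero entries. We are not aware of earlier results on the density or the value of local minimizers on $\mathcal P_K$.

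Several of our ingredients are classical. The number $K(K+1)/2$ arises from linear independence of outer products, as in Gerzon's bound for equiangular lines [9]. Combining an incidence structure with a Hadamard matrix goes back to Goethals and Seidel [10]. It underlies Steiner frames [11] and the orthobiangular frames that Fickus, Jasper and Mixon [12] obtain from finite planes, which are the closest relatives of our matrices. Our Hadamard matrix comes from the $\mathbb Z_4$ description of Kerdock codes [13]. The new step is to insert a vanishing proportion of zeros in a pattern that makes the projection both stationary and rigid.

## 2. The Sparsity Penalty

In this section, we give the restrictions that every local minimizer obeys. Proofs of all numbered results are in the Appendix.

### 2.1 A Bound on the Number of Nonzero Rows

Write $X=UU^T$ with $U^TU=I_K$, and let $x_1,\dots,x_n\in\mathbb R^K$ be the rows of $U$. A linear relation among the matrices $x_ix_i^T$ lets us rescale the rows without leaving $\mathcal P_K$. The penalty is concave along this deformation, which yields the following bound.

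**Theorem 1.** *Let $\lambda>2\max_{i\ne j}|A_{ij}|$, and let $X=UU^T$ be a local minimizer of (1). Then the nonzero matrices among $x_1x_1^T,\dots,x_nx_n^T$ are linearly independent. In particular, $X$ has at most $K(K+1)/2$ nonzero rows, and $\|X\|_1\le K^{3/2}(K+1)/2$.*

Taking $A=0$ covers the local minimizers of $\|X\|_1$ itself. For clustering, the theorem says that in this range of $\lambda$ all but $K(K+1)/2$ samples are embedded at the origin.

The factor $2$ cannot be lowered. Let $A$ be block diagonal with $K$ all-ones blocks of equal size, and let $0\le\lambda\le2$. By the Cauchy–Schwarz inequality,

$$
\lambda\|X\|_1-2\langle A,X\rangle\ge(\lambda-2)\sum_{A_{ij}=1}|X_{ij}|\ge(\lambda-2)n .
$$

Equality holds at $X=(K/n)A$, which is therefore a global minimizer of (1) with $n$ nonzero rows.

### 2.2 Small Ranks

Applying Theorem 1 to both $X$ and $I-X$ shows that the picture on the sphere persists in rank two.

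**Corollary 1.** *If $\min\{K,n-K\}\le2$, every local minimizer of $\|X\|_1$ on $\mathcal P_K$ is diagonal, and hence global.*

## 3. First-order optimal condition

### 3.1 A Sufficient Condition

The tangent space of $\mathcal P_K$ at $X$ consists of the symmetric matrices $H$ with

$$
H=XH+HX. \tag{4}
$$

Let $\operatorname{sgn}X$ be the entrywise sign of $X$, with $\operatorname{sgn}0=0$.

**Lemma 1.** *A matrix $X\in\mathcal P_K$ is a sharp local minimizer of the $\ell_1$ norm if it satisfies the following two conditions.*

- *(Stationarity) $\operatorname{sgn}X$ commutes with $X$.*
- *(Rigidity) The only symmetric solution of (4) that vanishes wherever $X$ vanishes is $H=0$.*

### 3.2 Geometric Interpretation

Stationarity says that the nonzero entries contribute nothing to the first-order change of the penalty. Rigidity says that every tangent direction destroys a zero entry, at a first-order cost.

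The tangent space has dimension $K(n-K)$. When $n\gg K$, a dimension count therefore leaves room for rigidity with a vanishing proportion of zeros. The difficulty is to achieve this together with exact stationarity, with almost equal magnitudes, and with $n$ near the limit set by Theorem 1.

## 4. Construction

Let $m$ be a sufficiently large odd integer, and put

$$
q=2^{m+1},\qquad N=q^2/2,\qquad k=2\lceil\sqrt q\log q\rceil .
$$

Thus $q$ is a power of $4$. We combine a Hadamard basis of $\mathbb R^N$ with a family of subspaces of $\mathbb F_q^2$. Entrywise multiplication is denoted by $\circ$.

### 4.1 A Hadamard Basis

Let $R=\mathbb F_{2^m}\times\mathbb F_{2^m}$ be the abelian group with addition

$$
(x,y)+(x',y')=(x+x',\,y+y'+xx').
$$

Then $2(x,y)=(0,x^2)$ and $-(x,y)=(x,y+x^2)$. Every character $\chi\in\widehat R$ takes values in $\{\pm1,\pm\mathrm i\}$. Put

$$
T=\mathbb F_{2^m}\times\{0\},\qquad Z=\{0\}\times\mathbb F_{2^m}.
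$$

A *label* is a pair $s=(d_s,\varepsilon_s)\in R\times\{\pm1\}$. It *lies over* a set $D\subseteq R$ if $d_s\in D$. We index the coordinates of $\mathbb R^N$ by $\Omega=\widehat R\times\{1,\mathrm i\}$ and define

$$
u_s(\chi,\zeta)=\operatorname{Re}\big((1+\varepsilon_s\mathrm i)\,\zeta\,\chi(d_s)\big)\in\{\pm1\}.
$$

Let $\mathcal M$ be the linear span of the $N$ matrices $u_su_s^T$.

**Lemma 2.** *The vectors $u_s$ form an orthogonal basis of $\mathbb R^N$ that contains the all-ones vector $\mathbf 1$. They have the following properties.*

*(a) If $e$ lies over $Z$, then $u_e\circ u_s=u_{s'}$ for a label $s'$ with $d_{s'}=\pm(d_s+d_e)$.*

*(b) For every $D\subseteq R$, the matrix $\operatorname{sgn}\big(\sum_{d_s\in D}u_su_s^T\big)$ belongs to $\mathcal M$.*

*(c) Let $E\subseteq Z$ satisfy $E+E=Z$. The products $u_s\circ u_t$, where $s\ne t$ lie both over $T$ or both over $E$, span $\mathbf 1^\perp$.*

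*(d) Let $e$ lie over $Z$, and let $d_s\ne d_e$. For all but at most $14$ labels $t$ over $T$, the vector $u_t\circ u_e\circ u_s$ is orthogonal to $u_{t'}$ for every $t'$ over $T\cup Z$.*

We fix disjoint sets $E,E_0\subseteq Z\setminus\{0\}$ with

$$
|E|=k/2,\qquad E+E=Z,\qquad |E_0|=2 .
$$

To obtain $E$, write $Z=V\oplus V'$ with $|V|=2|V'|=\sqrt q$. Translate $V\cup V'$ by an element of $Z$ outside it, and enlarge the result to the required size.

The labels over $T\cup E_0\cup E$ are called *used*. There are $r=q+4+k$ of them.

### 4.2 A Family of Subspaces

In $\Gamma=\mathbb F_q^2$, consider

$$
\begin{aligned}
S_a&=\{(x,ax):x\in\mathbb F_q\}\quad(a\in\mathbb F_q),\qquad S_\infty=\{0\}\times\mathbb F_q,\\
B_\beta&=\{(x,\beta x+x^4):x\in\mathbb F_q\}\quad(\beta\in\mathbb F_q),\\
C_j&=\{(\gamma_jy+y^4,y):y\in\mathbb F_q\}\quad(j=1,2,3),
\end{aligned}
$$

where $\gamma_1,\gamma_2,\gamma_3$ are distinct nonzero cubes. These $2q+4$ sets are $\mathbb F_4$-subspaces with $q$ elements each.

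Every nonzero point lies on exactly one of the $q+1$ lines $S_a$, including $S_\infty$. The nonzero points of the $B_\beta$ partition $\Gamma\setminus S_\infty$, and the $C_j$ meet each other only at $0$. An intersection between two different families is given by a nonzero polynomial of degree at most $16$. Hence *each of these subspaces meets any coset of another in at most $16$ points.*

Given $\mathcal B\subseteq\mathbb F_q$ with $|\mathcal B|=k$, we assign a subspace $L_s$ to each used label. We do so by arbitrary bijections as follows, the first two being fixed before $\mathcal B$ is chosen.

| Labels | Number | Subspaces |
|---|---|---|
| over $T$ | $q$ | $S_a$, $a\in\mathbb F_q$ |
| over $E_0$ | $4$ | $S_\infty,C_1,C_2,C_3$ |
| over $E$ | $k$ | $B_\beta$, $\beta\in\mathcal B$ |

A point $c\in\Gamma$ is a *double point* if it lies in exactly two assigned subspaces, say $L_t$ and $L_e$. The labels $t$ and $e$ are then *linked*. The double point is *free for* a label $s$ if $u_t\circ u_e\circ u_s$ is orthogonal to $u_{t'}$ for every used label $t'$.

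Double points will produce the zeros of our projection. A random choice of $\mathcal B$ spreads them well enough.

**Lemma 3.** *For sufficiently large $q$, the set $\mathcal B$ can be chosen so that the following statements hold.*

*(a) Let $s,s'$ be any labels, let $L$ be an assigned subspace, and let $c_1,c_2\in\Gamma\setminus L$, possibly equal. There is $x\in L$ such that $c_1+x$ and $c_2+x$ are double points, each free for both $s$ and $s'$.*

*(b) Any two distinct labels over $T$ are linked to at least three common labels.*

*(c) The label of each $C_j$, and of each $B_\beta$ with $\beta\in\mathcal B$, is linked to at least two labels over $T$. The label of $S_\infty$ is linked to those of $C_1,C_2,C_3$.*

### 4.3 The Projection Matrix

Fix such a set $\mathcal B$. For a used label $s$, let $\Pi_s$ be the projection of $\mathbb R^\Gamma$ onto the functions that are constant on the cosets of $L_s$. Define

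$$
X=\frac1N\sum_{s\text{ used}}\Pi_s\otimes u_su_s^T . \tag{5}
$$

This is a sum of $r$ mutually orthogonal projections of rank $q$. Thus $X\in\mathcal P_K$ with

$$
K=q(q+4+k),\qquad n=q^2N=q^4/2 .
$$

Its $N\times N$ blocks, indexed by $b,b'\in\Gamma$, are

$$
X_{bb'}=\frac1{qN}\sum_{s:\ b-b'\in L_s}u_su_s^T . \tag{6}
$$

For most differences $b-b'$, this sum has a single term, and all entries of the block have the same absolute value. At a double point it has two terms, and half of the entries cancel.

### 4.4 Local Optimality

We verify the two conditions of Lemma 1 in turn. The first follows from parts (a) and (b) of Lemma 2.

**Lemma 4.** *The matrix (5) satisfies the stationarity condition.*

For the second, we use Lemma 3 to show that a tangent direction preserving the zeros can only rescale rows and columns. Lemma 2(c) then excludes such rescalings.

**Lemma 5.** *The matrix (5) satisfies the rigidity condition.*

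Together with (6), these lemmas give the main result.

**Theorem 2.** *For every sufficiently large power $q$ of $4$, there is a sharp local minimizer $X$ of the $\ell_1$ norm on $\mathcal P_K$, with $K=q^2+O(q^{3/2}\log q)$ and $n=q^4/2$, that has the following properties. Here $\eta=K^{-1/4}\log K$, and the implied constants are absolute.*

1. *Every diagonal entry equals $K/n$, and $n=(\frac12-O(\eta))K^2$.*
2. *All but a fraction $O(\eta)$ of the entries have absolute value exactly $q/n$.*
3. *The value at $X$ satisfies*
$$
\|X\|_1\ge(1-O(\eta))\,n\sqrt K\ge(1-O(\eta))\max_{Y\in\mathcal P_K}\|Y\|_1 .
$$

### 4.5 Consequences

Among all local minimizers of the $\ell_1$ norm of rank $K$ and arbitrary size, let $\nu(K)$ be the largest number of nonzero rows. Let $\mu(K)$ be the supremum of their $\ell_1$ norms.

**Corollary 2.** *As $K\to\infty$, we have $\nu(K)=\Theta(K^2)$ and $\mu(K)=\Theta(K^{5/2})$. Moreover,*

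$$
\limsup_{K\to\infty}\frac{\nu(K)}{K^2}=\limsup_{K\to\infty}\frac{\mu(K)}{K^{5/2}}=\frac12 .
$$

Sharpness also lets the examples survive the data term and the smoothing. The Huber function $g_\delta(x)$ equals $x^2/(2\delta)$ for $|x|\le\delta$, and $|x|-\delta/2$ otherwise. Let $F_\delta$ be the objective in (1) with $g_\delta$ in place of the absolute value.

**Corollary 3.** *Let $X$ be the matrix in Theorem 2, with constants $\kappa,\rho$ as in (3). For every $A\in\mathbb R^{n\times n}$ and every $\lambda>4\|A\|_{\rm F}/\kappa$, the matrix $X$ is a strict local minimizer of (1). If also $0<\delta<\kappa\rho/n^2$, then $F_\delta$ has a local minimizer on $\mathcal P_K$ within Frobenius distance $n^2\delta/\kappa$ of $X$.*

## 5. Conclusion

Local optimality for the $\ell_1$ penalty confines a rank-$K$ projection to a principal submatrix of size at most $K(K+1)/2$. For infinitely many ranks, a sharp local minimizer fills almost all of a submatrix of that size and is asymptotically as bad as any projection supported there. The behavior seen on the sphere extends to rank two and fails in all large ranks.

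Some questions remain open. The constant $1/2$ is reached along a sequence of ranks, and we do not know whether the upper limits in Corollary 2 are limits. The construction needs large $K$, so it does not determine the smallest rank with a non-global local minimizer. We have also not estimated $\kappa$ or $\rho$. Our results therefore do not say how often an algorithm meets these points, or whether they occur at the moderate values of $\lambda$ used in practice.

## Appendix

### A.1 Proofs of Theorem 1 and Corollary 1

Suppose that $\sum_ih_ix_ix_i^T=0$. For small $|\tau|$, put $D_\tau=\operatorname{diag}(\sqrt{1+\tau h_i})$. Then $U^TD_\tau^2U=I_K$, so $D_\tau XD_\tau\in\mathcal P_K$. With $w_{ij}=\lambda|X_{ij}|-2A_{ij}X_{ij}$, we have

$$
F(D_\tau XD_\tau)=\|A\|_{\rm F}^2+K+\sum_{i,j}w_{ij}\sqrt{(1+\tau h_i)(1+\tau h_j)} .
$$

The second derivative at $\tau=0$ is $-\frac14\sum_{i\ne j}w_{ij}(h_i-h_j)^2$, and it must be nonnegative. For $i\ne j$, we have $w_{ij}\ge0$, with strict inequality when $X_{ij}\ne0$. Hence $h_i=h_j$ whenever $X_{ij}\ne0$, so $\operatorname{diag}(h)$ commutes with $X$. It follows that

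$$
\operatorname{diag}(h)X=X\operatorname{diag}(h)X=U\Big(\sum_ih_ix_ix_i^T\Big)U^T=0 .
$$

Thus $h_i=0$ whenever $x_i\ne0$, which proves independence. The symmetric $K\times K$ matrices have dimension $K(K+1)/2$, which bounds the number of nonzero rows. The bound on $\|X\|_1$ is (2) applied to the principal submatrix on these rows. ∎

For the corollary, decompose $X$ into diagonal blocks according to the connected components of its nonzero pattern. Suppose that a block $Y$ has size at least $2$. Then neither $Y$ nor $I-Y$ has a zero row. Their off-diagonal entries have the same absolute values, so both are local minimizers for their respective ranks $a,b\ge1$.

Theorem 1 gives $b\le a(a-1)/2$ and $a\le b(b-1)/2$. These inequalities force $a,b\ge3$, and hence $K\ge3$ and $n-K\ge3$. ∎

### A.2 Proof of Lemma 1

Let $Y=X+\Delta\in\mathcal P_K$, and put $H=X\Delta(I-X)+(I-X)\Delta X$. This matrix satisfies (4). Expanding $Y^2=Y$ gives

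$$
\Delta-H=(I-X)\Delta^2(I-X)-X\Delta^2X=O(\|\Delta\|_{\rm F}^2).
$$

Stationarity gives $\langle\operatorname{sgn}X,H\rangle=0$. Therefore

$$
\|Y\|_1-\|X\|_1\ge\langle\operatorname{sgn}X,\Delta\rangle+\sum_{X_{ij}=0}|\Delta_{ij}|\ge\sum_{X_{ij}=0}|H_{ij}|-O(\|\Delta\|_{\rm F}^2).
$$

By rigidity, the last sum is a norm on the tangent space, so it is at least a positive multiple of $\|H\|_{\rm F}$. Since $\|H\|_{\rm F}=\|\Delta\|_{\rm F}+O(\|\Delta\|_{\rm F}^2)$, inequality (3) follows. ∎

### A.3 Proof of Lemma 2

For complex $z,z'$, we have $\sum_{\zeta\in\{1,\mathrm i\}}\operatorname{Re}(\zeta z)\operatorname{Re}(\zeta z')=\operatorname{Re}(z\overline{z'})$. Together with the orthogonality of characters, this gives $\langle u_s,u_t\rangle=0$ for $s\ne t$. Also, $u_{(0,-1)}=\mathbf 1$.

**(a)** For $d\in Z$, the value $\chi(d)$ is real, and

$$
u_{(d,-1)}=\chi(d),\qquad u_{(d,+1)}=\zeta^2\chi(d).
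$$

Multiplication by $\chi(d)$ sends $u_{(d',\varepsilon)}$ to $u_{(d'+d,\varepsilon)}$. Multiplication by $\zeta^2$ sends it to $u_{(-d',-\varepsilon)}$, as one sees by conjugating inside the real part.

**(b)** For real weights $w_d$, the entry of $\sum_sw_{d_s}u_su_s^T$ at $((\chi,\zeta),(\chi',\zeta'))$ is

$$
2\operatorname{Re}\Big(\zeta\overline{\zeta'}\sum_{d\in R}w_d\psi(d)\Big),\qquad\psi=\chi\overline{\chi'}. \tag{7}
$$

Put $f(\psi)=\sum_{d\in D}\psi(d)$ and $\tilde f=\operatorname{sgn}\operatorname{Re}f+\mathrm i\operatorname{sgn}\operatorname{Im}f$. Since $\zeta\overline{\zeta'}\in\{1,\pm\mathrm i\}$, the sign matrix in question has entries $\operatorname{Re}(\zeta\overline{\zeta'}\tilde f(\psi))$. We have $\tilde f(\bar\psi)=\overline{\tilde f(\psi)}$, so the Fourier coefficients of $\tilde f$ are real. The sign matrix is therefore again of the form (7).

**(c)** The products lie in $\mathbf 1^\perp$. Let $W$ be the complex span of the products and $\mathbf 1$. It suffices to show that $W$ contains $\chi(g)$ and $\zeta^2\chi(g)$ for every $g\in R$, since these functions form a basis of $\mathbb C^\Omega$.

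Let $d\ne d'$ lie both in $T$ or both in $E$. By bilinearity, for all $z,z'\in\mathbb C$, the space $W$ contains

$$
2\operatorname{Re}(z\zeta\chi(d))\operatorname{Re}(z'\zeta\chi(d'))=\operatorname{Re}\big(z\overline{z'}\chi(d-d')\big)+\zeta^2\operatorname{Re}\big(zz'\chi(d+d')\big).
$$

Replacing $(z,z')$ by $(\mathrm iz,\mathrm iz')$ changes the sign of the second term only. Hence $\chi(\pm(d-d'))$ and $\zeta^2\chi(\pm(d+d'))$ belong to $W$. So does $u_{(d,+1)}\circ u_{(d,-1)}=\zeta^2\chi(2d)$ for $d\in T$.

With $v=x+x'$, the group law gives

$$
(x,0)-(x',0)=(v,\,vx'),\qquad(x,0)+(x',0)=(v,\,x^2+vx). \tag{8}
$$

Thus the differences from $T$ cover $R\setminus Z$, and those from $E$ cover $Z\setminus\{0\}$. Together with $\mathbf 1$, this accounts for every $\chi(g)$.

For $v\ne0$, the sums in (8) cover exactly the points $(v,y)$ with $\operatorname{Tr}(y/v^2)=0$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Since $m$ is odd, $\operatorname{Tr}(1)=1$, so their negatives $(v,y+v^2)$ cover the remaining points with first coordinate $v$. Finally, the doubles $2(x,0)=(0,x^2)$ cover $Z$. This accounts for every $\zeta^2\chi(g)$.

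**(d)** By (a), $u_e\circ u_s=u_{s'}$ with $d_{s'}\ne0$. By the orthogonality of characters, $\langle u_t\circ u_{s'},u_{t'}\rangle$ vanishes unless $d_t+d_{t'}$ or $d_t-d_{t'}$ belongs to $\{d_{s'},-d_{s'}\}$.

If $d_{t'}\in Z$, this condition determines the first coordinate of $d_t$, and hence $d_t$ itself. Now suppose that $d_{t'}\in T$. By (8), a nonzero element of $R$ has at most one representation as a difference, and at most two as an ordered sum, of elements of $T$. This leaves at most six further values of $d_t$. Seven values of $d_t$ correspond to $14$ labels. ∎

### A.4 Proof of Lemma 3

First put each $\beta\in\mathbb F_q$ in $\mathcal B$ independently with probability $p=k/q$. We identify events that imply (a) and (b) when $|\mathcal B|=k$, regardless of how the labels over $E$ are assigned.

**(a)** Fix $s,s'$, any one of the $2q+4$ subspaces as $L$, and $c_1,c_2\notin L$. Call a label over $T$ *bad* if it is an exception in Lemma 2(d), for $s$ or for $s'$, with some $e$ over $E$ such that $d_e\notin\{d_s,d_{s'}\}$. There are at most $28k$ bad labels, and they do not depend on $\mathcal B$.

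Call $x\in L$ *admissible* if neither $c_1+x$ nor $c_2+x$ lies in $S_\infty$, in some $C_j$, or on the line of a bad label. Each of the $2q+4$ subspaces meets $c_i+L$ in at most $16$ points; for $L$ itself the intersection is empty. The number of admissible $x$ is thus at least

$$
q-32(28k+4)\ge q/2 .
$$

For admissible $x$, let $J(x)$ be the set of the one or two parameters $\beta$ for which $B_\beta$ contains $c_1+x$ or $c_2+x$. Each $\beta$ belongs to $J(x)$ for at most $32$ values of $x$. We can therefore select, greedily, at least $q/128$ admissible points whose sets $J(x)$ are pairwise disjoint.

For the selected points, the events $J(x)\subseteq\mathcal B$ are independent. The expected number that occur is at least $p^2q/128\ge(\log q)^2/32$. By Chernoff's inequality, at least five occur, except with probability $\exp(-\Omega(\log^2q))$.

At most four labels lie over $\{d_s,d_{s'}\}$. Hence one of these five sets $J(x)$ avoids all subspaces assigned to such labels. For this $x$, both $c_1+x$ and $c_2+x$ are double points. They are free for $s$ and $s'$ because the labels of their lines are not bad.

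**(b)** Fix distinct $a,a'\in\mathbb F_q$. The intersection $S_a\cap B_\beta$ is nontrivial exactly when $a+\beta$ is a nonzero cube. The number of $\beta$ for which both $a+\beta$ and $a'+\beta$ are nonzero cubes is $q/9+O(\sqrt q)$. This follows by expanding the two indicators in cubic characters, since a Jacobi sum of two multiplicative characters, not both trivial, has modulus at most $\sqrt q$ [14, Chapter 5].

Discard the at most $90$ parameters for which $B_\beta$ contains a nonzero point of $(S_a\cup S_{a'})\cap(C_1\cup C_2\cup C_3)$. At least $q/10$ parameters remain. Each one that belongs to $\mathcal B$ gives a label linked to those of both $S_a$ and $S_{a'}$. At least three belong to $\mathcal B$, except with probability $\exp(-\Omega(k))$.

There are only polynomially many events in (a) and (b), so their total failure probability is $o(1/q)$. On the other hand, $k$ is the mode of the binomial variable $|\mathcal B|$, so $\Pr(|\mathcal B|=k)\ge1/(q+1)$. Some set of size $k$ therefore satisfies all of them.

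**(c)** Let $L$ be some $C_j$ or an assigned $B_\beta$. At most $15(k+3)$ of its nonzero points lie in another subspace whose label is over $E\cup E_0$. The remaining nonzero points are double points shared with lines $S_a$, $a\in\mathbb F_q$. Each line accounts for at most $15$ of them, so at least two lines occur.

Finally, $S_\infty\cap C_j$ is nontrivial because $\gamma_j$ is a nonzero cube. Its nonzero points lie in no other subspace of the family. ∎

### A.5 Proof of Lemma 4

We claim that every block $\operatorname{sgn}X_{bb'}$ belongs to $\mathcal M$. For $b=b'$, this is Lemma 2(b).

For $b\ne b'$, let $J$ be the set of labels occurring in (6). At most one of them does not lie over $Z$. Expand the function $\operatorname{sgn}(\sum_{s\in J}z_s)$ on $\{\pm1\}^J$ as a multilinear polynomial, and substitute $z_s=u_s(\omega)u_s(\omega')$ for $\omega,\omega'\in\Omega$. This expresses the block as a linear combination of matrices $vv^T$, where $v$ is the entrywise product of the $u_s$ over a subset of $J$. By Lemma 2(a), each such $v$ is a basis vector, the empty product being $\mathbf 1$. This proves the claim.

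The blocks depend only on $b-b'$. Hence $\operatorname{sgn}X=\sum_sG_s\otimes u_su_s^T$, where each $G_s$ is a convolution matrix on $\Gamma$. Convolution matrices on an abelian group commute, and so do the matrices $u_su_s^T$. Each $\Pi_s$ is a convolution matrix, so $\operatorname{sgn}X$ commutes with (5). ∎

### A.6 Proof of Lemma 5

Let $H$ be symmetric, satisfy (4), and vanish wherever $X$ does. For unused labels, set $\Pi_s=0$ and $L_s=\emptyset$. Define matrices indexed by $\Gamma$ through

$$
H^{ss'}(b,b')=u_s^TH_{bb'}u_{s'} .
$$

Symmetry gives $H^{ss'}(b,b')=H^{s's}(b',b)$, and (4) becomes

$$
H^{ss'}=\Pi_sH^{ss'}+H^{ss'}\Pi_{s'} . \tag{9}
$$

In particular, $H^{ss'}=0$ when both labels are unused.

**Step 1: If $b-b'$ is a double point free for $s$ and $s'$, then $H^{ss'}(b,b')=0$.**

Let $t,e$ be the two labels of the double point, and put $\sigma=u_t\circ u_e$. By (6), the entry $X_{bb'}(\omega,\omega')$ vanishes when $\sigma(\omega)\ne\sigma(\omega')$. Hence $H_{bb'}=\operatorname{diag}(\sigma)H_{bb'}\operatorname{diag}(\sigma)$, and

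$$
H^{ss'}(b,b')=(\sigma\circ u_s)^TH_{bb'}(\sigma\circ u_{s'}).
$$

Both outer vectors are combinations of unused basis vectors, so the right side is zero.

**Step 2: There are functions $\alpha_{ss'}$ on $\Gamma$ such that**

$$
H^{ss'}(b,b')=\mathbb 1_{L_s}(b-b')\,\alpha_{ss'}(b')+\mathbb 1_{L_{s'}}(b-b')\,\alpha_{s's}(b). \tag{10}
$$

We set $\alpha_{ss'}=0$ when $s$ is unused.

*Case 1: Exactly one label is used.* By symmetry, we may assume that it is $s$. By (9), $H^{ss'}(b,b')$ is unchanged when $b$ moves within a coset of $L_s$. If $b-b'\notin L_s$, Lemma 3(a) and Step 1 show that it is zero. Thus (10) holds with $\alpha_{ss'}(b')=H^{ss'}(b',b')$.

*Case 2: Both labels are used.* Let $P$ be a coset of $L_s$ and $P'$ a coset of $L_{s'}$. By (9), there are functions $f,g$ with

$$
H^{ss'}(b,b')=f(b')+g(b)\qquad\text{on }P\times P'. \tag{11}
$$

Take $b_1,b_2\in P\setminus P'$. Lemma 3(a) with $L=L_{s'}$, together with Step 1, gives $b'\in P'$ such that $H^{ss'}(b_1,b')=H^{ss'}(b_2,b')=0$. Hence $g$ is constant on $P\setminus P'$.

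Next take $b'\in P'\setminus P$. Lemma 3(a) with $L=L_s$ gives $b\in P$ such that $b-b'$ is a double point free for both labels. A double point in $L_{s'}$ cannot be free for $s'$, because the triple product in the definition would be a used basis vector. So $b\notin P'$, and $f(b')+g(b)=0$ by Step 1. Consequently, $H^{ss'}$ vanishes on $(P\setminus P')\times(P'\setminus P)$. This is (10) for $b-b'\notin L_s\cup L_{s'}$.

If $s=s'$, then (11) and symmetry give the rest of (10), with $\alpha_{ss}(b)=\frac12H^{ss}(b,b)$.

If $s\ne s'$, choose $v\in L_s\setminus L_{s'}$ and put $\alpha_{ss'}(b')=H^{ss'}(b'+v,b')$. This does not depend on $v$, because $g$ is constant on $P\setminus P'$. Thus (10) holds for $b-b'\in L_s\setminus L_{s'}$, and by symmetry for $b-b'\in L_{s'}\setminus L_s$. For $b-b'\in L_s\cap L_{s'}$, choose also $v'\in L_{s'}\setminus L_s$. By (11),

$$
H^{ss'}(b,b')=H^{ss'}(b+v,b')+H^{ss'}(b,b'+v')-H^{ss'}(b+v,b'+v').
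$$

The three terms are $\alpha_{ss'}(b')$, $\alpha_{s's}(b)$ and $0$. This completes the proof of (10).

For a used label $s$, define $h_{s,b}=N^{-2}\,u_s\circ\sum_{s'}\alpha_{ss'}(b)u_{s'}\in\mathbb R^N$. Expanding $H_{bb'}$ in the Hadamard basis turns (10) into

$$
H_{bb'}(\omega,\omega')=\sum_{s:\ b-b'\in L_s}u_s(\omega)u_s(\omega')\big(h_{s,b}(\omega)+h_{s,b'}(\omega')\big). \tag{12}
$$

**Step 3: If $t$ and $e$ are linked, then $h_{t,b}-h_{e,b}$ is a multiple of $u_t\circ u_e$ for every $b$.**

Put $y_b=h_{t,b}-h_{e,b}$ and $\sigma=u_t\circ u_e$. The vector $\sigma$ takes both signs, since $u_t\perp u_e$. Let $c\in L_t\cap L_e$ be a double point. For $b-b'=c$, equation (12) and the zeros of $X$ give

$$
y_b(\omega)+y_{b'}(\omega')=0\qquad\text{whenever }\sigma(\omega)\ne\sigma(\omega').
$$

Thus each $y_b$ is constant on the two level sets of $\sigma$. Write $y_b=\xi_b\mathbf 1+\theta_b\sigma$. Adding the equations for the two values of $\sigma(\omega)$ yields $\xi_b+\xi_{b'}=0$.

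All our subspaces are $\mathbb F_4$-linear, so every nonzero element of $\mathbb F_4c$ is a double point for the same pair of labels. Hence the values of $\xi$ at any two distinct elements of $b+\mathbb F_4c$ sum to zero. This coset has four elements, so $\xi_b=0$.

**Step 4: The vector $h_{s,b}$ does not depend on the used label $s$.**

Fix $b$, and let $t\ne t'$ lie over $T$. Lemma 3(b) gives three labels $e_1,e_2,e_3$ linked to both. By Step 3, the vector $y=h_{t,b}-h_{t',b}$ has three representations

$$
y=\theta_j\,u_t\circ u_{e_j}+\theta_j'\,u_{t'}\circ u_{e_j},\qquad j=1,2,3.
$$

In each one the two summands are orthogonal, so $\theta_j^2+\theta_j'^2=\|y\|_2^2/N$.

For $j=2,3$, put $z_j=\langle u_t\circ u_{t'}\circ u_{e_1},u_{e_j}\rangle/N$. Taking inner products of $y$ with $u_t\circ u_{e_1}$ and $u_{t'}\circ u_{e_1}$ gives

$$
\theta_1=z_j\theta_j',\qquad\theta_1'=z_j\theta_j .
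$$

If $y\ne0$, then $z_2^2=z_3^2=1$. Both $u_{e_2}$ and $u_{e_3}$ would then equal $u_t\circ u_{t'}\circ u_{e_1}$ up to sign, contradicting their orthogonality. Hence all labels over $T$ share one vector, which we call $h_b$.

Now suppose that $e$ is linked to distinct labels $t,t'$ with $h_{t,b}=h_{t',b}=h_b$. Then $h_{e,b}-h_b$ is a multiple of each of the orthogonal vectors $u_t\circ u_e$ and $u_{t'}\circ u_e$, so it is zero. By Lemma 3(c), this applies first to the labels of the $B_\beta$ and the $C_j$, and then to the label of $S_\infty$.

**Step 5: $H=0$.**

Let $\Lambda$ be the diagonal matrix with entries $h_b(\omega)$. By (6), (12) and Step 4,

$$
H=qN(\Lambda X+X\Lambda).
$$

Equation (4) implies $XHX=0$, so $X\Lambda X=0$. For used $s$, the vectors $\mathbb 1_{b+L_s}\otimes u_s$ lie in the range of $X$. Therefore

$$
\sum_{b'\in b+(L_s\cap L_t)}\langle h_{b'},u_s\circ u_t\rangle=0\qquad\text{for all used }s,t\text{ and all }b. \tag{13}
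$$

If $s\ne t$ lie both over $T$ or both over $E$, then $L_s\cap L_t=\{0\}$. Lemma 2(c) now shows that $h_b=\phi(b)\mathbf 1$ for a function $\phi$ on $\Gamma$.

Taking $s=t$ in (13) shows that $\phi$ sums to zero on every affine line of $\mathbb F_q^2$, since all $q+1$ directions are assigned. In particular, $\sum_\Gamma\phi=0$. Summing over the $q+1$ lines through $b$ gives $q\phi(b)+\sum_\Gamma\phi=0$. Thus $\phi=0$, and $H=0$. ∎

### A.7 Proofs of Theorem 2 and Corollaries 2 and 3

By Lemmas 1, 4 and 5, the matrix (5) is a sharp local minimizer. We have $K=q^2(1+O(k/q))$ and $k/q=O(\eta)$. Its diagonal entries equal $r/(qN)=K/n$, which proves item 1.

At most $(k+3)q$ of the $q^2$ points of $\Gamma$ lie in some $C_j$ or an assigned $B_\beta$. For every other difference $b-b'$, the sum (6) has exactly one term. All entries of that block then have absolute value $1/(qN)=q/n$, which proves item 2. It follows that $\|X\|_1\ge(1-O(\eta))nq$, and item 3 follows from (2). ∎

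For Corollary 2, the upper bounds come from Theorem 1, and Theorem 2 shows that both upper limits equal $1/2$.

Now let $K$ be any large integer. Successive ranks in Theorem 2 have ratio tending to $16$, so one of them satisfies $(\frac1{16}-o(1))K\le K'\le K$. Let $X'$ be the corresponding matrix. The direct sum $X'\oplus I_{K-K'}$ is stationary. A tangent direction preserving its zeros has the form $H'\oplus D$ with $D$ diagonal. Equation (4) gives $D=0$, and the rigidity of $X'$ gives $H'=0$. Lemma 1 therefore yields

$$
\nu(K)\ge(2^{-9}-o(1))K^2,\qquad\mu(K)\ge(2^{-11}-o(1))K^{5/2}.\qquad∎
$$

For Corollary 3, let $Y\in\mathcal P_K$ satisfy $\|Y-X\|_{\rm F}\le\rho$. Since $\|Y\|_{\rm F}=\|X\|_{\rm F}$, inequality (3) gives

$$
F(Y)-F(X)\ge(\lambda\kappa-2\|A\|_{\rm F})\|Y-X\|_{\rm F}\ge\tfrac12\lambda\kappa\|Y-X\|_{\rm F}.
$$

This proves the first assertion. Let $Y_\delta$ minimize $F_\delta$ over the same compact neighborhood. Since $0\le F-F_\delta\le\lambda n^2\delta/2$, we have $F(Y_\delta)-F(X)\le\lambda n^2\delta/2$. Hence $\|Y_\delta-X\|_{\rm F}\le n^2\delta/\kappa<\rho$. Thus $Y_\delta$ is interior to the neighborhood and is a local minimizer on $\mathcal P_K$. ∎
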